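\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\boldsymbol X}
\newcommand{\od}{^{\otimes d}}
\newcommand{\Magg}{M_{\rm agg}}
\newcommand{\Mind}{M_{\rm ind}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Coded Polynomial Aggregation Can Save a Factor of $d$ under Prescribed Straggler Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

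\begin{abstract}
In coded polynomial aggregation (CPA), a master needs only a weighted sum of the values of a degree-$d$ polynomial on $K$ data matrices. Each worker response is one evaluation of the polynomial on coded data. For $d\ge2$, known CPA schemes save a factor below $d/(d-1)$ over Lagrange coding, which decodes all $K$ values. We determine the largest possible saving when the master must decode from every set in a prescribed family of non-straggler sets, and both tasks may use any complex linear code on the $K$ matrices. For every fixed $d\ge2$, the supremum of the saving over all such families tends to $d$ as $K$ grows. Specifically, we construct families for which aggregation needs $K+O(K^{4/5})$ responses, while individual decoding needs $dK-O(K^{4/5})$. Under any fixed bound on the number of responses per worker, the two counts can be made $K+O(1)$ and at least $dK-O(1)$. The families are designed for this purpose and involve very many workers. Conversely, for $d\ge3$, whenever aggregation needs $K+o(\sqrt K)$ responses, individual decoding needs only $K+o(K)$.
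\end{abstract}

\section{Introduction}
Coded computing protects a distributed computation against slow workers, called stragglers, by having the workers operate on coded data. A basic cost is the number of evaluations that the responding workers perform. Let $F$ be a polynomial of degree $d\ge2$, and let $\X_1,\ldots,\X_K$ be data matrices. Lagrange coded computing \cite{LCC}, which builds on polynomial codes for matrix multiplication \cite{EP}, recovers every $F(\X_k)$ from any $d(K-1)+1$ evaluations. This is about $d$ times the cost of the uncoded computation.

Many applications need only a weighted sum
\begin{equation}\label{eq-goal}
\boldsymbol Y=\sum_{k=1}^{K}w_kF(\X_k),\qquad w_k\in\C\setminus\{0\}.
\end{equation}
Gradient coding \cite{GC}, linearly separable computation \cite{LSC} and polynomially coded regression \cite{PCR} use this fact to shorten the messages, by letting each worker add up its results. Two other works use it to reduce the number of evaluations. Under a privacy constraint, Harmonic Coding \cite{HC} needs $(d-1)K+2$ evaluations where Lagrange coding needs $dK+1$. Zhong, Kliewer and Ji \cite{CPA} formulated coded polynomial aggregation (CPA). They studied univariate encoders whose evaluation points avoid a generic set of data points, and found that the minimum number of responses is $(d-1)(K-1)+1$. In both works the saving is a factor below $d/(d-1)$, which approaches one as the degree grows.

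The comparison in \cite{CPA} is made within one family of codes. If all codes are allowed and no worker straggles, then $K$ uncoded evaluations solve both tasks. To measure what aggregation itself is worth, one must include stragglers. We do so through a prescribed family of non-straggler sets, as in the sequel \cite{SCPA}, but we place no restriction on the linear code. Two questions arise.
\begin{enumerate}
\item \emph{By what factor can aggregation beat the best scheme that decodes all $K$ values?}
\item \emph{How much redundancy does such a saving require?}
\end{enumerate}
We settle the first question asymptotically and give bounds for the second.
\begin{enumerate}
\item We construct straggler patterns on which aggregation needs one evaluation per worker and $K+O(1)$ responses, while individual decoding needs $d$ evaluations per worker (Theorem~\ref{th-load} and Corollary~\ref{co-load}).
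\item With no bound on the load of a worker, we show that the supremum of the saving over all patterns tends to $d$ as $K\to\infty$ (Theorem~\ref{th-gain}). Aggregation can therefore remove essentially the whole overhead of Lagrange coding.
\item For $d\ge3$, we show that aggregation with $K+c$ responses implies individual decoding with $K+6c^2$ responses (Theorem~\ref{th-overhead}).
\end{enumerate}
The first two results are extremal statements. They make no claim about threshold patterns or random stragglers, and the number of workers is far from practical.

The construction masks each data matrix along a line, in the spirit of instance hiding \cite{BF}. It then cancels all masks with one telescoping chain, an idea taken from Harmonic Coding \cite{HC}. The main work is the converse, which must exclude every code on the resulting pattern. Its entropy-like function is a predimension in the sense of Hrushovski \cite{Hr}. Its way of dividing workers into $d$ groups follows the notion of complexity of Green and Tao \cite{GT}.

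\section{Problem Formulation}
Write $[K]=\{1,\ldots,K\}$, and let $e_1,\ldots,e_K$ be the standard basis of $\C^K$. The data matrices are complex and of equal size. The polynomial $F$ has degree $d\ge2$ and acts element-wise. A \emph{pattern} $\Gamma$ is a nonempty family of nonempty subsets of a finite set of workers. Its members are the possible \emph{non-straggler sets}. The master knows $\Gamma$ when it encodes, but it does not know which member will occur.

\subsection{CPA under a Straggler Pattern}
\subsubsection{Encoding}
Worker $n$ is assigned a finite list $\E_n$ of \emph{encoding vectors} in $\C^K$. For each $x\in\E_n$, it receives $\X(x)=\sum_kx_k\X_k$. Its \emph{load} is $|\E_n|$. The load of a scheme is the largest load of a worker.

\subsubsection{Computing}
Worker $n$ returns $F(\X(x))$ for each $x\in\E_n$. Each evaluation counts as one response. The \emph{number of responses} of the scheme is
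\[
\max_{T\in\Gamma}\ \sum_{n\in T}|\E_n| .
\]

\subsubsection{Decoding}
When $T\in\Gamma$ responds, the master forms linear combinations of the responses. The scalar coefficients may depend on $T$ but not on the data.

\begin{definition}[Minimum Number of Responses]
A \emph{CPA scheme} recovers $\boldsymbol Y$ from every $T\in\Gamma$. An \emph{individual decoding scheme} recovers all $F(\X_k)$ from every $T\in\Gamma$. The minimum numbers of responses of the two kinds of scheme are $\Magg(K,\Gamma)$ and $\Mind(K,\Gamma)$. \hfill$\diamond$
\end{definition}

\begin{definition}[Aggregation Gain]
The largest aggregation gain is
\[
G_d(K)=\sup_\Gamma\frac{\Mind(K,\Gamma)}{\Magg(K,\Gamma)} .
\]
Our bounds are uniform in $F$ and in the weights, so the notation omits them. \hfill$\diamond$
\end{definition}

For a list $\mathcal X$ of vectors, put $\mathcal P(\mathcal X)=\spn\{x\od:x\in\mathcal X\}$. Let $\E_T$ be the list of all encoding vectors of the workers in $T$.

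\begin{lemma}\label{le-span}
For every $T\in\Gamma$, a CPA scheme satisfies $\sum_kw_ke_k\od\in\mathcal P(\E_T)$, and an individual decoding scheme satisfies $e_k\od\in\mathcal P(\E_T)$ for all $k$. Conversely, suppose that the respective condition holds and that every encoding vector has nonzero coordinate sum. Then rescaling the vectors gives a scheme that works for every $F$ of degree at most $d$.
\end{lemma}
\begin{IEEEproof}
For necessity, compare the terms of degree $d$ in one entry of the decoding identity. For the converse, rescale every vector to have coordinate sum one. Apply the coordinate sum to $d-j$ factors of an identity $\sum_x\lambda_xx\od=\sum_kw_ke_k\od$. This gives the same identity for $j$-th powers, for each $0\le j\le d$, and hence for $F$. Individual decoding is treated in the same way.
\end{IEEEproof}

\subsection{Individual Decoding Baseline}
Lagrange coding bounds the gain on every pattern.

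\begin{lemma}\label{le-base}
For every pattern, $K\le\Magg\le\Mind\le d\,\Magg$.
\end{lemma}
\begin{IEEEproof}
Consider a CPA scheme, and let a linear functional $\phi$ vanish on $\E_T$. Applying $\phi$ to one factor in Lemma~\ref{le-span} gives $\sum_kw_k\phi(e_k)e_k^{\otimes(d-1)}=0$. Hence $\phi=0$, and so $|\E_T|\ge K$. The second inequality is immediate. For the third, give each worker $n$ a total of $d|\E_n|$ evaluation points of a Lagrange code, with all points distinct. Every $T$ then returns at least $dK\ge d(K-1)+1$ evaluations.
\end{IEEEproof}

\section{Main Results}
\subsection{Separation under a Bounded Load}
For integers $d\ge2$ and $r\ge1$, define
\begin{equation}\label{eq-par}
\begin{aligned}
m&=(d-1)(r+1), & c&=(d-1)(2m-1)+1,\\
Q&=dr(m+c), & J&=2Q^2+r+1,
\end{aligned}
\end{equation}
and $\Delta=d^2J+mr$. Thus $c=O(d^2r)$ and $\Delta=O(d^8r^4)$. Neither depends on $K$.

\begin{theorem}\label{th-load}
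For all $d\ge2$, $r\ge1$ and $K\ge\Delta$, there is a pattern $\Gamma$ on $O_{d,r}(K^\Delta)$ workers, all of whose sets have size $K+c$, with the following properties.
\begin{enumerate}
\item For any nonzero weights, there is a CPA scheme for $K$ data matrices with load one, and hence with $K+c$ responses.
\item For any $K'\ge1$, every individual decoding scheme for $K'$ data matrices with load at most $r$ has at least $dK'-\Delta$ responses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The pattern is defined in Section~\ref{sec-scheme}, and the two properties are proved in Section~\ref{sec-pf1}.
\end{IEEEproof}

\begin{corollary}\label{co-load}
For every $d\ge2$ and all sufficiently large $K$, there is a pattern with sets of size $K+O(d^3)$ on which the minimum load is $1$ for CPA and exactly $d$ for individual decoding.
\end{corollary}
\begin{IEEEproof}
Take $r=d-1$. For large $K$ we have $(d-1)(K+c)<dK-\Delta$, so load $d-1$ is impossible. Lagrange coding works with load $d$.
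\end{IEEEproof}

\subsection{The Largest Aggregation Gain}
The next theorem places no bound on the loads.

\begin{theorem}\label{th-gain}
Fix $d\ge2$. For all sufficiently large $K$, there is a pattern with
\[
\Magg\le K+O(K^{4/5}),\qquad \Mind\ge dK-O(K^{4/5}),
\]
where the implied constants depend only on $d$. Consequently,
\[
d-O(K^{-1/5})\le G_d(K)\le d .
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-pf2}.
\end{IEEEproof}

\begin{remark}[Nonlinear schemes]
The lower bounds use only the span condition of Lemma~\ref{le-span}. They therefore extend to a model like that of \cite{RRG}. In it, the encoders and decoders are arbitrary maps that do not depend on $F$, and $F$ ranges over all polynomials of degree at most $d$ in the entries of a matrix with at least $K$ entries. To see this, let $\X_k$ have a one in entry $k$ and zeros elsewhere. Regard the first $K$ entries of each coded matrix as its encoding vector. If $e_k\od\notin\mathcal P(\E_T)$, then some form of degree $d$ vanishes on all coded matrices of $T$ but not on $\X_k$. The master cannot distinguish this form from zero.
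\end{remark}

\begin{remark}[Splitting the data]
Cutting each matrix into $L$ equal blocks and coding across the blocks is the case $K'=LK$ of Theorem~\ref{th-load}. Choose $r=dL$, which allows each worker the equivalent of $d$ full evaluations. Individual decoding then still needs the equivalent of $dK-\Delta/L$ full responses. The pattern depends on $L$. We do not prove that a single pattern works for all $L$.
\end{remark}

\subsection{Necessary Redundancy}
\begin{theorem}\label{th-overhead}
Let $d\ge3$, and let $c\ge1$ be any integer. If a pattern has a CPA scheme with at most $K+c$ responses, then it has an individual decoding scheme with at most $K+6c^2$ responses. The load of each worker grows by a factor of at most $2c$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-pf3}.
\end{IEEEproof}

For $d\ge3$, this explains the form of the first two theorems. The bound on the load in Theorem~\ref{th-load} cannot be dropped, and its overhead $c$ must grow linearly in $r$, as it does. The overhead $O(K^{4/5})$ in Theorem~\ref{th-gain} cannot be replaced by $o(\sqrt K)$.

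\subsection{The Pattern and the Achievable CPA Scheme}\label{sec-scheme}
There are $K$ \emph{systematic workers}, indexed by $[K]$, and many \emph{helpers}. In each non-straggler set, $m$ systematic workers are replaced by $m+c$ helpers.

\subsubsection{Roles}
Let $\mu=(\mu_1,\ldots,\mu_m)$ be variables, called \emph{masks}, and put $s_j=\mu_1+\cdots+\mu_j$. Each helper has a \emph{role} $\sigma$, and each role has a linear form $L_\sigma(\mu)$:
\[
\begin{array}{lll}
\text{role} & \text{range} & L_\sigma(\mu)\\ \hline
\mathrm{line}(j,a) & 1\le j\le m,\ 1\le a\le d & \mu_j\\
\mathrm{link}(j,a) & 2\le j\le m,\ 2\le a\le d & s_{j-1}+a\mu_j\\
\mathrm{end} & & s_m
\end{array}
\]
We call $j$ the \emph{level} of the role. The number of roles is $dm+(d-1)(m-1)+1=m+c$.

Put $\gamma_1=1$ and $\gamma_j=(-1)^{d-1}d!\,d^{j-2}$ for $j\ge2$. Define
\[
t_{j,a}=a\quad(1\le a<d),\qquad t_{j,d}=d\gamma_m/\gamma_j .
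\]
Since $t_{j,d}$ is a nonzero multiple of $d$, the integers $0,t_{j,1},\ldots,t_{j,d}$ are distinct.

\subsubsection{Helpers}
A \emph{window} is a set $\K\subseteq[K]$ of size $(d-1)J$. Let $\Z^\K$ denote the integer vectors supported on $\K$, and let $\|\cdot\|$ be the maximum norm. Each window has $K$ disjoint \emph{pools} of helpers. A pool contains one helper for each role $\sigma$ and each \emph{label} $p\in\Z^\K$ with $\|p\|\le R$.

The integer $R$ is fixed in Appendix~\ref{app-generic} and depends only on $d$ and $r$. The number of workers is therefore $O_{d,r}(K^{(d-1)J+1})$, which is $O_{d,r}(K^\Delta)$. The implied constant comes from Ramsey theory and is enormous.

\subsubsection{Non-straggler sets}
A \emph{configuration} consists of a window $\K$, one of its pools, distinct indices $i_1,\ldots,i_m\in\K$, an integer \emph{step} $\lambda\ge1$, and masks $\mu\in(\Z^\K)^m$. It gives the role $\sigma$ the label
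\begin{equation}\label{eq-label}
p_\sigma=
\begin{cases}
\mu_j+\lambda t_{j,a}e_{i_j}, & \sigma=\mathrm{line}(j,a),\\
L_\sigma(\mu), & \text{otherwise.}
\end{cases}
\end{equation}
We require $\|p_\sigma\|\le R$ for all $\sigma$. The corresponding non-straggler set consists of the helpers $(\sigma,p_\sigma)$ of the chosen pool and the systematic workers other than $i_1,\ldots,i_m$. The pattern $\Gamma$ is the family of all these sets.

\subsubsection{Encoding}
Choose $\omega_k$ with $\omega_k^d=w_k$, and put $\Omega=\diag(\omega_1,\ldots,\omega_K)$. Systematic worker $k$ is assigned $e_k$. A helper with role $\sigma$ and label $p$ is assigned
\begin{equation}\label{eq-enc}
\Omega\big(p+L_\sigma(\xi e_1,\ldots,\xi e_1)\big).
\end{equation}
The number $\xi\in\C$ is chosen so that all these vectors have nonzero coordinate sum. This excludes only finitely many values, because the coefficients of each $L_\sigma$ have a positive sum. Finally, the vectors are rescaled as in Lemma~\ref{le-span}.

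\begin{example}
Let $F(X)=X^2$, let all weights be one, and take $r=1$, so that $m=2$. Suppose that systematic workers $1$ and $2$ straggle and that $\lambda=1$. Write $A$ and $B$ for the linear combinations of the data defined by the two masks. Up to rescaling, the six helpers return the six squares in
\begin{align*}
X_1^2+X_2^2={}&\tfrac15(A+X_1)^2+\tfrac1{20}(A-4X_1)^2\\
&-(B+X_2)^2+\tfrac12(B+2X_2)^2\\
&+\tfrac14(A+2B)^2-\tfrac12(A+B)^2 .
\end{align*}
The first row equals $X_1^2+A^2/4$, and the second equals $X_2^2-B^2/2$. The third row cancels the two unwanted terms together, without supplying either one separately.
\end{example}

\section{Proof of Theorem~\ref{th-load}}\label{sec-pf1}
\subsection{Achievability}
For distinct scalars $t_0,\ldots,t_d$ and any vectors $u,v$, the leading coefficient in Lagrange interpolation gives
\begin{equation}\label{eq-dd}
v\od=\sum_{a=0}^d\frac{(u+t_av)\od}{\prod_{b\ne a}(t_a-t_b)} .
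\end{equation}
Let the masks be arbitrary complex vectors, and define $p_\sigma$ by \eqref{eq-label}. In this subsection, $\equiv$ denotes congruence modulo the span of the tensors $p_\sigma\od$.

For $j\ge2$, apply \eqref{eq-dd} with $u=s_{j-1}$, $v=\mu_j$ and $t_a=a$. The terms with $a\ge2$ belong to link helpers, so
\[
\gamma_j\mu_j\od\equiv d^{j-1}s_j\od-d^{j-2}s_{j-1}\od .
\]
Since $s_1=\mu_1$, the sum telescopes. The end helper then gives
\begin{equation}\label{eq-tel}
\sum_{j=1}^m\gamma_j\mu_j\od\equiv d^{m-1}s_m\od\equiv0 .
\end{equation}

Next, apply \eqref{eq-dd} with $u=\mu_j$, $v=\lambda e_{i_j}$, $t_0=0$ and $t_a=t_{j,a}$. The terms with $a\ge1$ belong to line helpers, so
\[
\lambda^de_{i_j}\od\equiv\frac{(-1)^d}{d!\,\gamma_m}\,\gamma_j\mu_j\od .
\]
By \eqref{eq-tel}, $\sum_je_{i_j}\od\equiv0$.

Use this with the masks $\mu_j+\xi e_1$, and apply $\Omega\od$. The $d$-th powers of the vectors \eqref{eq-enc} of the responding helpers then have $\sum_jw_{i_j}e_{i_j}\od$ in their span. The systematic workers supply the other terms. Lemma~\ref{le-span} proves part 1.

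\subsection{Reformulation of the Converse}
We prove the following statement, which is also used for Theorem~\ref{th-gain}.

\begin{proposition}\label{pr-main}
Consider an individual decoding scheme for $K'$ data matrices on $\Gamma$. Suppose that every window has a pool in which all loads are at most $r$. Then the systematic workers together hold at least $dK'-d^2J$ encoding vectors.
\end{proposition}

Part 2 of Theorem~\ref{th-load} follows, because at load $r$ a non-straggler set omits at most $mr$ of these vectors.

In the proposition, the encoding vectors are arbitrary and need not be related to the labels. Let $W=\C^{K'}$, and let $\E$ be the list of all vectors of the systematic workers. Elements of $\E$ are counted with multiplicity, and each belongs to one worker. Suppose for a contradiction that
\begin{equation}\label{eq-assume}
dK'-|\E|>d^2J .
\end{equation}
We will find $r+1$ values $F(\X_k)$ that are lost when $m$ suitable systematic workers straggle. We will then choose responding helpers that can restore only $r$ linear combinations of them.

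For a subspace $A\subseteq W$, define
\[
\delta(A)=d\dim A-|\E\cap A|,\qquad f(A)=\min_{B\supseteq A}\delta(B).
\]
The dimension formula gives
\begin{multline}\label{eq-sub}
\delta(A)+\delta(B)-\delta(A+B)-\delta(A\cap B)\\
=\big|\E\cap\big((A+B)\setminus(A\cup B)\big)\big|\ge0 .
\end{multline}
Hence the sum of two minimizers in the definition of $f(A)$ is a minimizer. Denote the largest minimizer by $\cl(A)$. Call $U$ \emph{closed} if $\delta(B)>\delta(U)$ for all $B\supsetneq U$. Then $\cl(A)$ is closed, and $f(\cl(A))=\delta(\cl(A))=f(A)$.

The function $f$ is integer-valued and nondecreasing. Applying \eqref{eq-sub} to $\cl(A)$ and $\cl(B)$ shows that it is submodular. It can therefore be handled like an entropy. Define
\begin{align*}
f(A\mid U)&=f(A+U)-f(U),\\
I(A;B\mid U)&=f(A\mid U)-f(A\mid U+B).
\end{align*}
In these expressions, a vector stands for the line that it spans. We use the following facts.
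\begin{itemize}
\item We have $0\le f(A\mid U)\le d\dim A$. The upper bound follows by evaluating $\delta$ at $A+\cl(U)$.
\item The quantity $I$ is symmetric and nonnegative, and both $f$ and $I$ obey the usual chain rules. In particular, $f(A\mid U)$ does not increase when $U$ grows.
\item We have $f(A\mid\cl(U))=f(A\mid U)$, because $f(\cl(U)\mid U)=0$.
\end{itemize}
A statement about tensors holds \emph{modulo $U$} if it holds for their images in $(W/U)\od$.

\begin{lemma}\label{le-fragile}
Let $U$ be closed and $z\in W\setminus U$. There is a sublist $\mathcal D\subseteq\E$ with $|\mathcal D|\le d-1$ such that $z\od\notin\mathcal P(\E\setminus\mathcal D)$ modulo $U$.
\end{lemma}

\begin{lemma}\label{le-sep}
Let $U$ be closed, and suppose that $I(A;A_a\mid U)=0$ for every $a\in[d]$. Put $B=\cl(U+A)$.
\begin{enumerate}
\item For each $a$, we have $B\cap\cl(U+A_a)=U$.
\item There are linear maps $\pi_1,\ldots,\pi_d:W\to W/U$ such that $\pi_a$ is the quotient map on $B$ and vanishes on $A_a$, and every $x\in\E\setminus B$ is annihilated by at least one $\pi_a$.
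\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app-matroid}. Lemma~\ref{le-sep} isolates one term of a tensor identity. The map $\Pi=\pi_1\otimes\cdots\otimes\pi_d$ is reduction modulo $U$ on $B\od$. It annihilates each $A_a\od$, and it annihilates $x\od$ for each $x\in\E\setminus B$.

\subsection{Choice of the Stragglers}
\begin{lemma}\label{le-seq}
There are a closed subspace $U_0$, an integer $\kappa\ge1$ and standard basis vectors $z_1,\ldots,z_J$ of $W$ such that, for every $i$,
\[
f(z_i\mid U_0)=f\big(z_i\mid U_0+\spn(z_1,\ldots,z_{i-1})\big)=\kappa .
\]
\end{lemma}
\begin{IEEEproof}
Start with $U=\cl(0)$, and let $\kappa=\max_kf(e_k\mid U)\le d$. If $\kappa\ge1$, choose basis vectors one at a time, each with conditional value $\kappa$ given $U$ and its predecessors. If $J$ vectors can be chosen, we are done. Otherwise, replace $U$ by the closure of its sum with the chosen vectors, and repeat. This lowers $\kappa$ and raises $f(U)$ by at most $dJ$.

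If the process never succeeds, it reaches $\kappa=0$ after at most $d$ replacements. Then $f(W\mid U)=0$, so $f(W)\le f(0)+d^2J\le d^2J$. Since $f(W)=dK'-|\E|$, this contradicts \eqref{eq-assume}.
\end{IEEEproof}

Each $z_i$ lies outside $U_0$. Lemma~\ref{le-fragile} gives sublists $\mathcal D_i$ of size at most $d-1$ such that
\begin{equation}\label{eq-lost}
z_i\od\notin\mathcal P(\E\setminus\mathcal D_i)\quad\text{modulo }U_0 .
\end{equation}
Fix a window $\K$ that contains every worker holding an element of some $\mathcal D_i$. Fix a pool of this window in which all loads are at most $r$.

Call a closed subspace $U\supseteq U_0$ \emph{small} if $f(U)-f(U_0)\le2Q^2$. For such a subspace, the chain rule and monotonicity give
\[
\sum_{i=1}^Jf\big(z_i\mid U+\spn(z_1,\ldots,z_{i-1})\big)\ge J\kappa-2Q^2 .
\]
Each term is an integer that is at most $\kappa$. Hence at least $J-2Q^2=r+1$ terms equal $\kappa$. Choose a set $\mathcal S$ of $r+1$ such indices, and put $Z=\spn\{z_i:i\in\mathcal S\}$. Then $f(Z\mid U)=(r+1)\kappa$. It follows that
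\begin{equation}\label{eq-indep}
f(z_i\mid U+Z_i)=\kappa\qquad(i\in\mathcal S),
\end{equation}
where $Z_i$ is the span of the other $r$ chosen vectors.

Finally, choose distinct $i_1,\ldots,i_m\in\K$ that include every worker holding an element of $\bigcup_{i\in\mathcal S}\mathcal D_i$. This is possible because $m=(d-1)(r+1)$. We fix these choices of $\mathcal S$, $Z$ and $i_1,\ldots,i_m$ for every small $U$.

\subsection{Choice of the Helpers}
Let $V(\sigma,p)$ be the span of the encoding vectors of the helper $(\sigma,p)$ in the fixed pool. Its dimension is at most $r$. For a configuration, write $V_\sigma=V(\sigma,p_\sigma)$. For a set $\G$ of roles, write $V_\G=\sum_{\tau\in\G}V_\tau$.

Call $(\sigma,\G)$ a \emph{free pair} if $L_\sigma$ is not a rational linear combination of the forms $L_\tau$, $\tau\in\G$. For a free pair, the label of $\sigma$ can be changed while the labels of $\G$ stay fixed. The next lemma turns this freedom into independence of the encoding vectors.

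\begin{lemma}\label{le-generic}
There are a small subspace $U$ and a configuration in the fixed pool, whose stragglers are the indices $i_1,\ldots,i_m$ chosen for $U$, such that every free pair satisfies
\begin{equation}\label{eq-generic}
I(V_\sigma;Z+V_\G\mid U)=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-generic}.
\end{IEEEproof}

\subsection{Failure of Individual Decoding}
Take $U$ and the configuration from Lemma~\ref{le-generic}. Let $\E_0\subseteq\E$ consist of the vectors of the responding systematic workers. It is disjoint from $\mathcal D_i$ for every $i\in\mathcal S$.

\subsubsection{Removing the end helper}
By Lemma~\ref{le-span}, each $z_i\od$ with $i\in\mathcal S$ is a linear combination of $d$-th powers held by the responding workers. The contributions of the end helper to these $r+1$ combinations lie in a space of dimension at most $r$. Hence there are scalars $\alpha_i$, not all zero, with
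\begin{equation}\label{eq-rel}
\sum_{i\in\mathcal S}\alpha_iz_i\od=g_0+\sum_{\sigma\ne\mathrm{end}}g_\sigma ,
\end{equation}
where $g_0\in\mathcal P(\E_0)$ and $g_\sigma\in V_\sigma\od$.

\subsubsection{Removing the links}
Put $\E_\sigma=\E\cap\cl(U+V_\sigma)$. We claim that every link role satisfies
\begin{equation}\label{eq-link}
g_\sigma\in\mathcal P(\E_\sigma)\quad\text{modulo }U .
\end{equation}
We use downward induction on the level. Let $\sigma=\mathrm{link}(j,a)$, and form $d$ groups $\G_1,\ldots,\G_d$ of roles:
\begin{itemize}
\item the $d-2$ singletons $\{\mathrm{link}(j,a')\}$ with $a'\ne a$;
\item the set of all line roles of level at least $j$;
\item the set of all line and link roles of level below $j$.
\end{itemize}
Each group makes a free pair with $\sigma$. Indeed, $L_\sigma=s_{j-1}+a\mu_j$ is not a multiple of $s_{j-1}+a'\mu_j$. It involves $\mu_1$, which does not occur in the second kind of group. It also involves $\mu_j$, which does not occur in the third.

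By \eqref{eq-generic}, Lemma~\ref{le-sep} applies with $A=V_\sigma$ and the subspaces $Z+V_{\G_1},\ldots,Z+V_{\G_d}$. Apply the resulting map $\Pi$ to \eqref{eq-rel}. It annihilates the left side and every $g_\tau$ whose role lies in a group. It sends $g_\sigma$ to its image modulo $U$.

The remaining terms are $g_0$ and the links of level above $j$. By induction, they lie in $\mathcal P(\E)$ modulo $U$. The map $\Pi$ factors through $(W/U)\od$ and sends $\mathcal P(\E)$ into the image of $\mathcal P(\E_\sigma)$. This proves \eqref{eq-link}.

Let $\E_1$ be the union of the $\E_\sigma$ over all link roles. Substituting \eqref{eq-link} into \eqref{eq-rel} gives
\begin{equation}\label{eq-rel2}
\sum_{i\in\mathcal S}\alpha_iz_i\od=g_0+g_1+\sum_{j,a}g_{\mathrm{line}(j,a)}\quad\text{modulo }U,
\end{equation}
with $g_1\in\mathcal P(\E_1)$.

\subsubsection{Removing the lines}
Fix $i\in\mathcal S$ with $\alpha_i\ne0$, and put $B=\cl(U_0+\spn z_i)$. For any subspace $P$, we have the implication
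\begin{equation}\label{eq-imp}
I(P;Z\mid U)=0\ \Longrightarrow\ I(z_i;U+Z_i+P\mid U_0)=0 .
\end{equation}
Indeed, the hypothesis and the chain rule give $I(z_i;P\mid U+Z_i)=0$. By \eqref{eq-indep}, it follows that $f(z_i\mid U+Z_i+P)=\kappa=f(z_i\mid U_0)$.

First let $\sigma$ be a link role. The pair $(\sigma,\emptyset)$ is free, so \eqref{eq-imp} applies to $P=V_\sigma$. In particular, $I(z_i;U+V_\sigma\mid U_0)=0$. Part 1 of Lemma~\ref{le-sep} gives $B\cap\cl(U+V_\sigma)=U_0$. Therefore
\begin{equation}\label{eq-gift}
\E_1\cap B\subseteq U_0 .
\end{equation}

Next, for $a\in[d]$, put $P_a=\sum_jV_{\mathrm{line}(j,a)}$. The role $\mathrm{line}(j,a)$ makes a free pair with $\{\mathrm{line}(j',a):j'<j\}$. By \eqref{eq-generic} and the chain rule, $I(P_a;Z\mid U)=0$. So \eqref{eq-imp} allows us to apply Lemma~\ref{le-sep} over $U_0$, with $A=\spn z_i$ and $A_a=U+Z_i+P_a$.

Every resulting map $\pi_a$ vanishes on $U$, so $\Pi$ can be applied to \eqref{eq-rel2}. It has the following effects.
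\begin{itemize}
\item The left side becomes $\alpha_iz_i\od$ modulo $U_0$.
\item Each $g_{\mathrm{line}(j,a)}$ vanishes, because $\pi_a$ vanishes on $P_a$.
\item The term $g_1$ vanishes, by \eqref{eq-gift}.
\item The term $g_0$ becomes an element of $\mathcal P(\E_0\cap B)$ modulo $U_0$.
\end{itemize}
Hence $z_i\od\in\mathcal P(\E\setminus\mathcal D_i)$ modulo $U_0$, which contradicts \eqref{eq-lost}. This proves Proposition~\ref{pr-main} and Theorem~\ref{th-load}.

\section{Proof of Theorem~\ref{th-gain}}\label{sec-pf2}
Let $h=\lceil K^{4/5}\rceil$ and $r=\lceil dK^{1/5}\rceil$. Then $c=O(K^{1/5})$ and $\Delta=O(K^{4/5})$, so $K\ge\Delta$ for large $K$. Start with the pattern $\Gamma$ of Section~\ref{sec-scheme}. Add every set that consists of all $K$ systematic workers and any $h$ helpers. The purpose of these sets is to make heavily loaded helpers costly.

The CPA scheme of Theorem~\ref{th-load} remains valid, since the added sets contain all systematic workers. Thus $\Magg\le K+\max(c,h)$.

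Now consider an individual decoding scheme with at most $dK$ responses. Fewer than $h$ helpers have load above $r$, since otherwise an added set would return more than $hr\ge dK$ responses. Each window has $K\ge h$ disjoint pools, so one of them contains no such helper. By Proposition~\ref{pr-main}, the systematic workers hold at least $dK-d^2J$ vectors, and every added set returns all of them. Hence $\Mind\ge dK-d^2J=dK-O(K^{4/5})$. The upper bound on $G_d(K)$ is Lemma~\ref{le-base}.

\section{Proof of Theorem~\ref{th-overhead}}\label{sec-pf3}
A list of nonzero tensors is \emph{connected} if it cannot be divided into two nonempty parts whose spans meet only in zero. Every such list decomposes into connected components whose spans form a direct sum. The splitting theorem of Lovitz and Petrov \cite[Theorem~4]{LP} implies the following. If a list of at least two nonzero multiples of powers $x\od$ is connected, and the vectors $x$ span a space of dimension $s$, then the list spans a space of dimension at least $d(s-1)+1$.

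Take the given CPA scheme and discard its zero vectors, which preserves the span condition of Lemma~\ref{le-span}. Call an encoding vector \emph{mixed} if it is not a multiple of a basis vector. Fix $T\in\Gamma$. Let $\mathcal M$ be the set of indices $k$ such that $T$ holds no multiple of $e_k$, and put $u=|\mathcal M|$. Then $T$ holds at most $u+c$ mixed vectors. The span condition gives
\begin{equation}\label{eq-mixed}
\sum_kw_k'e_k\od-\sum_{x\in\E_T\text{ mixed}}\lambda_xx\od=0,
\end{equation}
where $w_k'=w_k$ for $k\in\mathcal M$.

Decompose the nonzero terms of \eqref{eq-mixed} into connected components. Each component sums to zero. Consider one with $a\ge1$ basis terms and $b$ mixed terms, whose vectors span a space of dimension $s$. The basis terms are linearly independent, so $b\ge1$ and $s\ge\max(a,2)$. The splitting theorem gives $a+b-1\ge d(s-1)+1$. Since $d\ge3$,
\[
b\ge(d-1)(s-1)+1\ge2s-1\ge3a/2 .
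\]
Summing over the components gives $u+c\ge3u/2$. Thus $u\le2c$, and $T$ holds at most $3c$ mixed vectors.

Choose $D=\diag(\beta_1,\ldots,\beta_K)$ so that the numbers $\beta_k^d$ are distinct and nonzero, and so that $D^jx$ has nonzero coordinate sum for every mixed $x$ and every $j\in[2c]$. A generic choice has these properties. At every worker, replace each mixed vector $x$ by $Dx,\ldots,D^{2c}x$.

Apply $(D^j)\od$ to \eqref{eq-mixed}. The new span for $T$ then contains $\sum_{k\in\mathcal M}w_k\beta_k^{dj}e_k\od$ for every $j\in[2c]$. This Vandermonde system yields $e_k\od$ for each $k\in\mathcal M$, and $T$ holds the other basis vectors directly. By Lemma~\ref{le-span}, we obtain an individual decoding scheme. It has at most $K+c+3c(2c-1)\le K+6c^2$ responses.

\section{Conclusion}
For linear codes over $\C$ and fixed $d\ge2$, the largest factor by which aggregation can reduce the number of evaluations, over all straggler patterns, tends to $d$. On the patterns that approach this limit, aggregation costs almost the same as the uncoded computation. Individual decoding on them costs almost the same as Lagrange coding. We leave two questions open. The first is the exact redundancy at which the full gain appears when the loads are unrestricted. For $d\ge3$, its order lies between $K^{1/2}$ and $K^{4/5}$. The second is whether a single finite pattern can keep a gain close to $d$ when the data may be split into arbitrarily many blocks.

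\appendices

\section{Proofs of Lemmas~\ref{le-fragile} and~\ref{le-sep}}\label{app-matroid}
We use the matroid union theorem of Edmonds and Nash-Williams \cite[Ch.~42]{Sch}. Given $d$ matroids on a finite set $\mathcal Y$, with rank functions $\rk_a$, the largest size of a union of one independent set from each is
\[
\min_{\mathcal X\subseteq\mathcal Y}\Big(|\mathcal Y\setminus\mathcal X|+\sum_{a=1}^d\rk_a\mathcal X\Big).
\]

\subsection{Proof of Lemma~\ref{le-fragile}}
Let $\mathcal Y=\E\setminus U$, and let $\rk$ denote rank modulo $U+\spn z$. For $\mathcal X\subseteq\mathcal Y$, the subspace $B=U+\spn z+\spn\mathcal X$ strictly contains $U$. Since $U$ is closed,
\[
1\le\delta(B)-\delta(U)\le d(\rk\mathcal X+1)-|\mathcal X| .
\]
Thus $|\mathcal X|\le d\rk\mathcal X+d-1$. By matroid union, there is a sublist $\mathcal D$ of size at most $d-1$ such that $\mathcal Y\setminus\mathcal D$ is a union of lists $\mathcal X_1,\ldots,\mathcal X_d$, each independent modulo $U+\spn z$.

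Choose functionals $\phi_a$ that vanish on $U+\spn\mathcal X_a$ and satisfy $\phi_a(z)=1$. Their tensor product factors through $(W/U)\od$. It vanishes on $\mathcal P(\E\setminus\mathcal D)$ and equals one on $z\od$. This proves the lemma.

\subsection{Proof of Lemma~\ref{le-sep}}
Put $B_a=\cl(U+A_a)$. The hypothesis and \eqref{eq-sub} give
\begin{align*}
\delta(B)+\delta(B_a)&=f(U+A+A_a)+f(U)\\
&\le\delta(B+B_a)+\delta(B\cap B_a)\\
&\le\delta(B)+\delta(B_a).
\end{align*}
Equality holds throughout, with three consequences.
\begin{itemize}
\item We have $\delta(B\cap B_a)=f(U)$. Since $U$ is closed, $B\cap B_a=U$. This is part 1.
\item Every element of $\E$ in $B+B_a$ lies in $B$ or in $B_a$.
\item Every $B'\supseteq B+B_a$ satisfies $\delta(B')\ge\delta(B+B_a)$.
\end{itemize}

Let $\mathcal Y$ consist of the elements of $\E$ outside $B\cup B_1\cup\cdots\cup B_d$, and let $\rk_a$ denote rank modulo $B+B_a$. No element of $\mathcal Y$ lies in $B+B_a$. For $\mathcal X\subseteq\mathcal Y$, taking $B'=B+B_a+\spn\mathcal X$ therefore gives $|\mathcal X|\le d\rk_a\mathcal X$. Averaging over $a$ gives $|\mathcal X|\le\sum_a\rk_a\mathcal X$. By matroid union, $\mathcal Y$ is a union of lists $\mathcal X_a$, with $\mathcal X_a$ independent modulo $B+B_a$.

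Define $\pi_a$ to be the quotient map on $B$ and zero on $B_a$. The two definitions agree on $B\cap B_a=U$. Extend $\pi_a$ by zero on $\mathcal X_a$, and then linearly to $W$. Every element of $\E\setminus B$ lies in some $B_a$ or some $\mathcal X_a$. This proves part 2.

\section{Proof of Lemma~\ref{le-generic}}\label{app-generic}
We use Gallai's theorem \cite[Ch.~2]{GRS}. Given a dimension, a number of colors and an integer $H'\ge1$, there is an integer $H$ with the following property. Every coloring of the integer cube $\{\eta:\|\eta\|\le H\}$ has a monochromatic subset $\{\eta^0+h\zeta:\|\zeta\|\le H'\}$, where $\zeta$ ranges over integer vectors and $h\ge1$ is an integer. Necessarily $h\le H$.

\subsection{Choice of $R$}
For each free pair $(\sigma,\G)$, fix $\theta\in\Z^m$ with $L_\sigma(\theta)\ge1$ and $L_\tau(\theta)=0$ for all $\tau\in\G$. Let the integer $\Lambda$ bound all the numbers $\|\theta\|$, $L_\sigma(\theta)$ and $|t_{j,a}|$, as well as the sum of the coefficients of each form $L_\sigma$.

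Put $R_{Q+1}=1$. For $q=Q,\ldots,0$, let $H_q$ be given by Gallai's theorem in dimension $m(d-1)J$, with one color for each free pair and with $H'=\Lambda R_{q+1}$. Put
\[
R_q=\Lambda(H_q+\Lambda)+\Lambda H_qR_{q+1} .
\]
Finally, let $R=R_0$. These numbers depend only on $d$ and $r$.

\subsection{The Iteration}
A \emph{state of stage $q$} consists of a closed subspace $U\supseteq U_0$, a center $\nu\in(\Z^\K)^m$, an integer $\lambda\ge1$ and integers $b_\sigma$, subject to two conditions.
\begin{enumerate}
\item We have $f(U)-f(U_0)\le2Qq$ and $\sum_\sigma b_\sigma=Q-q$.
\item For every role $\sigma$ and every $y\in\Z^\K$ with $\|y\|\le R_q$, the label $p=L_\sigma(\nu)+\lambda y$ satisfies $\|p\|\le R$ and $f(V(\sigma,p)\mid U)\le b_\sigma$.
\end{enumerate}
The choice $U=U_0$, $\nu=0$, $\lambda=1$ and $b_\sigma=dr$ is a state of stage $0$. There is no state of stage $Q+1$, since condition 2 forces $b_\sigma\ge0$. It thus suffices to show that a state of stage $q\le Q$ either proves the lemma or yields a state of stage $q+1$.

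In such a state, $U$ is small. Take the subspace $Z$ and the indices $i_1,\ldots,i_m$ chosen for $U$. Consider the configurations with these indices, step $\lambda$ and masks
\[
\mu=\nu+\lambda\eta,\qquad \eta\in(\Z^\K)^m,\quad\|\eta\|\le H_q .
\]
Their labels have the form $L_\sigma(\nu)+\lambda y$ with $\|y\|\le\Lambda(H_q+1)\le R_q$, so condition 2 applies to them. If one of these configurations satisfies \eqref{eq-generic} for all free pairs, the lemma is proved.

Otherwise, color each $\eta$ by a free pair that violates \eqref{eq-generic}. Gallai's theorem gives $\eta^0$, $h$ and a common color $(\sigma,\G)$. Let $\theta$ be the vector fixed for this pair. A superscript $0$ refers to the configuration $\eta^0$. Define
\[
U'=\cl(U+Z+V_\G^0),\qquad\lambda'=\lambda hL_\sigma(\theta).
\]
Since $\sigma\notin\G$, we have $\dim(Z+V_\G^0)\le(m+c)r+1$. Hence $f(U')-f(U)\le2Q$.

For $y\in\Z^\K$ with $\|y\|\le R_{q+1}$, put $\zeta=(\theta_1y,\ldots,\theta_my)$. The configuration $\eta^0+h\zeta$ has color $(\sigma,\G)$. Its labels on $\G$ are those of $\eta^0$, and its label for $\sigma$ is $p_\sigma^0+\lambda'y$. Since $f$ is integer-valued, the violation of \eqref{eq-generic} gives
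\begin{equation}\label{eq-drop}
f\big(V(\sigma,p_\sigma^0+\lambda'y)\mid U'\big)\le b_\sigma-1 .
\end{equation}

Let $\nu'=\nu+\lambda\eta^0$. If $\sigma=\mathrm{line}(j,a)$, also add $\lambda t_{j,a}e_{i_j}$ to the $j$-th component of $\nu'$. In either case, $L_\sigma(\nu')=p_\sigma^0$. For every role $\tau$ and every $\|y\|\le R_{q+1}$, we can write
\[
L_\tau(\nu')+\lambda'y=L_\tau(\nu)+\lambda y',
\]
where $y'\in\Z^\K$ and $\|y'\|\le\Lambda(H_q+\Lambda)+\Lambda H_qR_{q+1}=R_q$. All the new labels are therefore covered by condition 2 of the old state. Their bounds remain valid when $U$ is enlarged to $U'$, and by \eqref{eq-drop} the bound $b_\sigma$ can be lowered by one. Thus $U'$, $\nu'$ and $\lambda'$ define a state of stage $q+1$. This proves Lemma~\ref{le-generic}.

\end{document}
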